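\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\top}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title[Perturbed amplitude models]{The global landscape of the perturbed amplitude models: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Real phase retrieval asks for a signal $x\in\R^n$ given the magnitudes $|a_j\cdot x|$, $j=1,\dots,m$. Cai, Huang, Li and Wang introduced two perturbed amplitude models for this problem. Their main theorems state that, with $m\ge Cn$ Gaussian measurements, neither loss has a spurious local minimizer and all saddle points are strict. We give one short proof for both models and every value of the perturbation parameter. It uses a single one-sided concentration lemma, together with sign checks for functions of two Gaussian variables. For the first model it also improves the probability of success from $1-O(m^{-2})$ to $1-e^{-cm}$.
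\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}
Let $a_1,\dots,a_m\in\R^n$ be known vectors. In phase retrieval one observes
\[
|a_j\cdot x|,\qquad j=1,\dots,m,
\]
and wishes to find $x\in\R^n$ up to sign. A common approach is to minimize a least-squares misfit of either the intensities $(a_j\cdot x)^2$ or the amplitudes $|a_j\cdot x|$. Both misfits are non-convex. Many convergence results, such as those for Wirtinger Flow \cite{WF} and Perturbed Amplitude Flow \cite{PAF}, therefore start the iteration from a spectral estimate of $x$. Such a start is unnecessary when the landscape is \emph{benign}, that is, when every local minimizer is global and the Hessian has a negative eigenvalue at every other critical point.

\subsection{Prior arts and connections}
Sun, Qu and Wright \cite{SQW} proved that the intensity loss is benign with $O(n\log^3n)$ Gaussian measurements, and this was lowered to $O(n\log n)$ in \cite{Nearly}. Cai, Huang, Li and Wang reached the optimal order $O(n)$ by modifying the loss \cite{CHLW,QIM,SAF}. The two \emph{perturbed amplitude models} of \cite{CHLW} are the cases $\kappa=0$ (PAM1) and $\kappa=1$ (PAM2) of
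\begin{equation}\label{eq:f}
f(u)=\frac1m\sum_{j=1}^m\Bigl(\sqrt{\beta|u|^2+(a_j\cdot u)^2+\kappa(a_j\cdot x)^2}-\sqrt{\beta|u|^2+(1+\kappa)(a_j\cdot x)^2}\,\Bigr)^2,
\end{equation}
where $\beta>0$. The proof in \cite{CHLW} treats the two models separately. It compares the derivatives of $f$ with their expectations term by term, using cut-offs adapted to each term, and relies on seventeen auxiliary lemmas.

McRae \cite{McRae1,McRae2} has since found short deterministic landscape arguments for the intensity loss and the unsmoothed amplitude loss. In the real case his amplitude result needs a matrix variable with at least two columns, and it does not cover \eqref{eq:f}. General results that pass from an expected loss to an empirical one go through uniform convergence of gradients and Hessians \cite{MBM}. For PAM1 with $m$ proportional to $n$ the Hessian does not converge uniformly (see Remark~\ref{rem:radius}). We know of no proof for \eqref{eq:f} other than that of \cite{CHLW}, which leads to the question:

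\emph{How little concentration is needed to show that the perturbed amplitude models are benign?}

\subsection{Our contributions}
We show that Hoeffding's inequality and the norm bound for a Gaussian matrix are enough.

\begin{thm}[Informal]
Let $0<\beta<\infty$ and $x\ne0$. Given $m\ge Cn$ Gaussian measurements, with probability at least $1-e^{-cm}$ the only local minimizers of PAM1 and of PAM2 are $\pm x$, and all other critical points are strict saddles.
\end{thm}

The precise version, Theorem~\ref{thm:main}, contains both main theorems of \cite{CHLW}, namely Theorems 2.1 and 3.1 there. Three observations shorten the proof.
\begin{enumerate}
\item The derivatives of both losses are governed by the ratio $r$ of the two square roots in \eqref{eq:f}, and $r$ increases with $|a_j\cdot x|$. This settles the signs of the Gaussian means without evaluating any integral.
\item If we normalize $u$ instead of $x$, the position of $x$ relative to $u$ ranges over a planar set with a simple compactification. It is then enough to check one strict inequality at each point. Compactness supplies all the uniform estimates.
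\item Each check needs only a lower bound for an empirical mean whose summand is bounded below by a quadratic. One lemma gives all such bounds, whatever the upper tail or the Lipschitz constant of the summand.
\end{enumerate}

Several ingredients come from earlier work. The use of a radial derivative, an angular derivative, and negative curvature near $x^\perp$ follows \cite{CHLW}, in the spirit of \cite{SQW}. For PAM2, the monotonicity of $r$ and a reflection argument already appear in \cite[Lemma B.2]{CHLW}, and a one-sided estimate is used in \cite[Lemma A.5]{CHLW}. Testing the gradient against $u-x$ is the usual local argument \cite{WF,PAF}. Our concentration lemma combines a net with the classical Lipschitz envelope of Pasch and Hausdorff. It reflects two known principles: lower bounds for non-negative sums need no tail assumption \cite{KM}, and all empirical marginals are close to the true ones when $m/n$ is large \cite{BM}. No result of these papers is used in the proof.

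\subsection{Organization}
Section~\ref{sec:main} proves the theorem for both models at once. The concentration lemma is proved in Appendix~\ref{app:A}. Appendix~\ref{app:B}, which is not needed for the theorem, discusses the size of the region where PAM1 is convex.

\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. For a function $g$ of $a\in\R^n$, the empirical mean is
\[
\av{g}=\frac1m\sum_{j=1}^m g(a_j).
\]
A \emph{$d$-frame} is an $n\times d$ matrix with orthonormal columns. A statement holds \emph{with high probability} if there are constants $C,c>0$, independent of $m$, $n$ and $x$, such that it holds with probability at least $1-e^{-cm}$ whenever $m\ge Cn$. After enlarging $C$ and decreasing $c$, any fixed number of such statements hold simultaneously with high probability. As in \cite{CHLW}, the dependence of constants on $\beta$ is not tracked. Results of \cite{CHLW} are numbered as in its arXiv version.

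\section{Perturbed amplitude models I and II}\label{sec:main}

\begin{thm}\label{thm:main}
Let $0<\beta<\infty$, $\kappa\in\{0,1\}$ and $x\neq0$, and let $a_1,\dots,a_m$ be independent standard Gaussian vectors in $\R^n$. There are constants $C,c,\gamma,\delta>0$, depending only on $\beta$, such that for $m\ge Cn$ the loss \eqref{eq:f} has the following properties with probability at least $1-e^{-cm}$.
\begin{enumerate}
\item The only local minimizers are the global minimizers $\pm x$.
\item We have $\nabla^2f\succeq\gamma I$ in a neighborhood of $\pm x$. If $\kappa=1$, this holds on the balls $|u\mp x|\le\delta|x|$.
\item If $\kappa=0$, the one-sided derivative of $f$ at $0$ is strictly negative in every direction. If $\kappa=1$, then $0$ is a local maximizer with negative definite Hessian.
\item At every critical point $u\notin\{0,\pm x\}$ there is a unit vector $v$ with $v^\T\nabla^2f(u)v\le-\gamma$. In particular, $f$ has negative curvature along $v$ in a neighborhood of $u$.
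\end{enumerate}
\end{thm}

All the concentration we need is in the next lemma. The family $g_\theta$ in it does not depend on $m$ or $n$.

\begin{lem}[Positive means stay positive]\label{lem:transfer}
Let $D$ be a subset of a metric space, let $\theta_0\in\overline D$, and let $g_\theta:\R^d\to\R$ be given for $\theta\in D$. Define the lower limit
\[
g_*(p)=\lim_{k\to\infty}\ \inf\bigl\{g_\theta(q):\ \theta\in D,\ \operatorname{dist}(\theta,\theta_0)<1/k,\ |q-p|<1/k\bigr\}.
\]
Assume that
\begin{itemize}
\item[(i)] for some $L>0$, we have $g_\theta(p)\ge-L|p|^2$ for all $p$ and all $\theta\in D$ near $\theta_0$;
\item[(ii)] $\E g_*(G)\in(0,\infty]$, where $G\sim\mathcal N(0,I_d)$.
\end{itemize}
Then there are $\gamma>0$ and a neighborhood $N$ of $\theta_0$, independent of $m$ and $n$, such that with high probability
\[
\av{g_\theta(V^\T a)}\ge\gamma\qquad\text{for all $\theta\in N\cap D$ and all $d$-frames $V$.}
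\]
\end{lem}

The proof is in Appendix~\ref{app:A}.

\subsection{Reduction to two variables}\label{sec:reduction}
For $a,u,\xi\in\R^n$ put $z=a\cdot u$, $y=a\cdot x$, $b=a\cdot\xi$, and
\[
A=\beta|u|^2+z^2+\kappa y^2,\qquad B=\beta|u|^2+(1+\kappa)y^2,\qquad r=\sqrt{B/A},\qquad \mu=\frac{\beta(1-r)^2}{r}.
\]
Then $f=\langle A+B-2\sqrt{AB}\rangle$. As a function of $(A,B)$, the summand has gradient $(1-r,\,1-r^{-1})$ and second differential $\frac r{2A}(dA-r^{-2}dB)^2$. Wherever $A,B>0$ for all $a_j$, and in particular for $u\ne0$, the loss is smooth and the chain rule gives
\begin{align}
\tfrac12\nabla f(u)\cdot\xi&=\av{(1-r)zb-\mu\,u\cdot\xi},\label{eq:grad}\\
\tfrac12\xi^\T\nabla^2f(u)\xi&=\av{(1-r)b^2-\mu|\xi|^2+\frac rA\bigl(zb+\beta(1-r^{-2})\,u\cdot\xi\bigr)^2}.\label{eq:hess}
\end{align}

Let $u\notin\{0,\pm x\}$. Dividing both $u$ and $x$ by $|u|$ rescales the gradient and leaves the Hessian unchanged. Replacing $x$ by $-x$ does not change $f$. For $n\ge2$ we may therefore assume that
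\begin{equation}\label{eq:normal}
x=tu+\sigma v,\qquad u,v\ \text{orthonormal},\qquad \theta:=(t,\sigma)\in D:=[0,\infty)^2\setminus\{(1,0)\}.
\end{equation}
Our estimates will hold simultaneously for all $\theta,u,v$, so it does no harm that this normalization depends on $u$.

Put $w=a\cdot v$, so that $y=tz+\sigma w$. By \eqref{eq:grad} and \eqref{eq:hess},
\begin{equation}\label{eq:RTH}
\begin{aligned}
\tfrac12\nabla f(u)\cdot u&=\av R,&\qquad R&=(1-r)z^2-\mu,\\
\tfrac12\nabla f(u)\cdot v&=\av T,& T&=(1-r)zw,\\
\tfrac12v^\T\nabla^2f(u)v&=\av H,& H&=w^2-r(1-z^2/A)w^2-\mu.
\end{aligned}
\end{equation}
Here $R,T,H$ are continuous functions of $\theta$ and $p=(z,w)$ alone, and
\[
r=r(z,y)=\Bigl(\frac{\beta+(1+\kappa)y^2}{\beta+z^2+\kappa y^2}\Bigr)^{1/2}.
\]
We use two properties of this ratio. First, the derivative of $r^2$ with respect to $y^2$ is $(\beta+(1+\kappa)z^2)/A^2>0$. Hence
\begin{equation}\label{eq:mono}
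r\ \text{is strictly increasing in }|y|,\qquad r=1\ \text{when }|y|=|z|.
\end{equation}
Second, we have $A-B=z^2-y^2$, $|z|\le\sqrt A$, $|y|\le\sqrt B$ and $\beta\le\sqrt{AB}$. Since $\mu=\beta(\sqrt A-\sqrt B)^2/\sqrt{AB}$, it follows that
\begin{equation}\label{eq:psi}
(1-r)z=\psi\cdot(z-y),\qquad \psi:=\frac{z(z+y)}{\sqrt A(\sqrt A+\sqrt B)}\in[-1,1],\qquad 0\le\mu\le(z-y)^2.
\end{equation}

To compactify $D$, use polar coordinates about the missing point:
\[
(t-1,\sigma)=s(\cos\alpha,\sin\alpha),\qquad y=z+s\ell,\qquad \ell=z\cos\alpha+w\sin\alpha.
\]
Let $\overline D$ be the closure of $D$ in the compact metrizable space of pairs $(s,\alpha)\in[0,\infty]\times[0,\pi]$. The added points have $s=0$ or $s=\infty$. In the original variables they correspond to $u\to\pm x$ and $u\to0$. The limit $|u|\to\infty$ is the ordinary point $(t,\sigma)=(0,0)$ of $D$ and needs no separate treatment.

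Call $\theta_0\in\overline D$ \emph{fine} if there are $\gamma>0$ and a neighborhood $N$ of $\theta_0$, independent of $m$ and $n$, such that with high probability
\begin{equation}\label{eq:fine}
\av R=\av T=0\quad\Longrightarrow\quad\av H\le-\gamma
\end{equation}
for all $\theta\in N\cap D$ and all orthonormal $u,v$. We shall show that every point of $\overline D$ is fine. By Lemma~\ref{lem:transfer} with $V=(u,v)$, it suffices to verify (i) and (ii) for one function $g$ of either of the following kinds:
\begin{itemize}
\item a linear combination of $R$ and $T$ with coefficients depending only on $\theta$, in which case the premise of \eqref{eq:fine} never holds;
\item $g=R-H$, in which case the premise gives $\av H=-\av g\le-\gamma$.
\end{itemize}
Since $|z-y|\le s|p|$ and $z^2\le A$, \eqref{eq:psi} gives
\[
|R|\le(s+s^2)|p|^2,\qquad|T|\le s|p|^2,\qquad R-H\ge-(1+s)|p|^2.
\]
So at a point $\theta_0\in D$ the functions $\pm R$, $-T$ and $R-H$ all satisfy (i), and $g_*=g_{\theta_0}$ by continuity. At such a point we only have to show that one of them has positive mean when $z,w$ are independent standard Gaussians.

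\subsection{The regimes $s=\infty$ and $\sigma=0$ are fine}
Here the radial derivative does not vanish.

\begin{lem}\label{lem:radial}
The points of $\overline D$ with $s=\infty$ and the points of $D$ with $\sigma=0$ are fine.
\end{lem}

\begin{proof}
At a point with $s=\infty$ take $g=-R\ge(r-1)z^2\ge-z^2$. Fix $p$ off the line $\ell=0$. As $(\theta,q)\to(\theta_0,p)$, the variable $z$ stays bounded and $|y|\to\infty$. Thus $r\to\sqrt2$ if $\kappa=1$, and $r\to\infty$ if $\kappa=0$. Hence $g_*\ge(\sqrt2-1)z^2$ almost everywhere, which gives (ii).

Now let $\sigma=0$, so that $y=tz$ and $t\ne1$. Take $g=\operatorname{sign}(1-t)R$. It is enough to show that
\begin{equation}\label{eq:axis}
(1-t)R>0\qquad\text{whenever }z\ne0.
\end{equation}
If $t>1$, then $r>1$ by \eqref{eq:mono}, so $R<0$. If $0\le t<1$, then $r<1$ and
\[
\beta(r^{-1}-1)<\beta(r^{-2}-1)=\frac{\beta(z^2-y^2)}B\le z^2.
\]
Therefore $R=(1-r)\bigl(z^2-\beta(r^{-1}-1)\bigr)>0$.
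\end{proof}

\subsection{The regime $\sigma>0$ is fine}
Here the expected loss decreases when $u$ is rotated towards $x$. It does so to first order if $t>0$ and to second order if $t=0$.

\begin{lem}\label{lem:angular}
The points of $D$ with $\sigma>0$ are fine.
\end{lem}

\begin{proof}
If $t>0$, take $g=-T$. The symmetry $w\mapsto-w$ gives
\[
\E g=\tfrac12\,\E\Bigl[zw\bigl(r(z,tz+\sigma w)-r(z,tz-\sigma w)\bigr)\Bigr].
\]
Since $(tz+\sigma w)^2-(tz-\sigma w)^2=4t\sigma zw$, the difference of the two ratios has the sign of $zw$ by \eqref{eq:mono}. Thus $\E g>0$.

If $t=0$, take $g=R-H$. Now $y=\sigma w$, and for fixed $w$ the function $z\mapsto zr$ has the bounded derivative $r(1-z^2/A)$. Gaussian integration by parts in $z$ yields $\E[r(1-z^2/A)w^2]=\E[rz^2w^2]$. Using $\E z^2=\E w^2=1$ and independence, we obtain
\[
\E g=\E\bigl[rz^2(w^2-1)\bigr]=\E\Bigl[z^2(w^2-1)\bigl(r(z,\sigma w)-r(z,\sigma)\bigr)\Bigr].
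\]
By \eqref{eq:mono} the last difference has the sign of $w^2-1$. Again $\E g>0$.
\end{proof}

\subsection{Near the global minimizers}
We first exclude nearby critical points by testing the gradient against $u-x$.

\begin{lem}\label{lem:local}
The points of $\overline D$ with $s=0$ are fine.
\end{lem}

\begin{proof}
Take $g=s^{-2}\bigl((1-t)R-\sigma T\bigr)$. Since $(1-t)z-\sigma w=z-y=-s\ell$ and $|1-t|\le s$, \eqref{eq:psi} gives
\[
g=\psi\ell^2-\frac{(1-t)\mu}{s^2},\qquad |g-\psi\ell^2|\le s\ell^2.
\]
Thus $g\ge-2|p|^2$ for $s\le1$. As $s\to0$ we have $y\to z$, so
\[
g_*=\frac{z^2\ell^2}{\beta+(1+\kappa)z^2},
\]
which is positive almost everywhere.
\end{proof}

The next lemma is stated in the original variables. We write $r_j$ for the value of $r$ at $a=a_j$.

\begin{lem}[Strong convexity]\label{lem:convex}
There are $\gamma>0$ and $0<\delta_0<1$, depending only on $\beta$, such that with high probability $\nabla^2f(u)\succeq\gamma I$ at every $u$ with $|u-x|\le\delta_0|u|$ and $\max_jr_j\le2$.
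\end{lem}

\begin{proof}
We bound \eqref{eq:hess} from below, normalizing again so that $|u|=|\xi|=1$. We may assume $n\ge3$, since appending zero coordinates to $u,x,\xi$ and independent Gaussian coordinates to the $a_j$ does not change \eqref{eq:hess}. Choose a $3$-frame $V$ whose first column is $u$ and whose range contains $x$ and $\xi$. Put $p=V^\T a$, and take as parameter $\theta=(x',\xi')=(V^\T x,V^\T\xi)\in\R^3\times\mathbb S^2$. Then
\[
z=p_1,\qquad y=p\cdot x',\qquad b=p\cdot\xi',\qquad u\cdot\xi=\xi'_1,\qquad|u-x|=|e_1-x'|.
\]
Let $g_\theta(p)$ be the summand in \eqref{eq:hess} with its first term replaced by $\max\{1-r,-1\}\,b^2$. This changes nothing when $r\le2$.

The function $g$ is continuous in $(\theta,p)$, and $g\ge-b^2-(z-y)^2$ by \eqref{eq:psi}. At $x'=e_1$ it equals $z^2b^2/A$, which is positive almost everywhere. So Lemma~\ref{lem:transfer} applies at each point of the compact set $\{e_1\}\times\mathbb S^2$. Finitely many of the resulting neighborhoods cover $\{|x'-e_1|\le\delta_0\}\times\mathbb S^2$ for some $\delta_0\in(0,1)$, and the claim follows.
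\end{proof}

It remains to put the pieces together.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Almost surely $a_j\cdot x\ne0$ for all $j$, and we assume this.

\emph{Step 1: critical points other than $0,\pm x$.} By Lemmas~\ref{lem:radial}, \ref{lem:angular} and \ref{lem:local}, every point of the compact space $\overline D$ is fine. Choose a finite subcover of the corresponding neighborhoods; it depends only on $\beta$ and $\kappa$. With high probability, \eqref{eq:fine} then holds with a single $\gamma>0$ for all $\theta\in D$ and all orthonormal $u,v$. By \eqref{eq:normal} and \eqref{eq:RTH}, this proves (4) for $n\ge2$. If $n=1$, then $x$ is a multiple of $u$, and \eqref{eq:axis} shows that there is no critical point outside $\{0,\pm x\}$.

\emph{Step 2: the points $\pm x$.} At $u=x$ all $r_j$ equal $1$, so the two conditions of Lemma~\ref{lem:convex} hold in a neighborhood of $x$. If $\kappa=1$, then $r\le\sqrt2$ everywhere, so they hold whenever $|u-x|\le\frac12\delta_0|x|$. Since $f$ is even, (2) follows.

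\emph{Step 3: the origin.} If $\kappa=0$, then for $|\xi|=1$ and $\tau\downarrow0$,
\[
\frac{f(\tau\xi)-f(0)}\tau=\av{\tau(2\beta+b^2)-2\sqrt{\beta+b^2}\sqrt{\beta\tau^2+y^2}}\longrightarrow-2\av{|y|\sqrt{\beta+b^2}}<0.
\]
If $\kappa=1$, then at $u=0$ we have $A,B>0$, $z=0$ and $r=\sqrt2$. So \eqref{eq:grad} and \eqref{eq:hess} give $\nabla f(0)=0$ and $\nabla^2f(0)\preceq-\sqrt2(\sqrt2-1)^2\beta I$. This proves (3).

\emph{Step 4: minimizers.} We have $f\ge0=f(\pm x)$. By (3) and (4), no other point is a local minimizer. This proves (1).
\end{proof}

\begin{rem}\label{rem:radius}
For PAM1, part (2) does not specify the size of the neighborhood, and neither does \cite[Theorem 2.1]{CHLW}. The intermediate result \cite[Theorem 2.6]{CHLW} asserts a radius independent of $n$. Proposition~\ref{prop:radius} shows that no such radius exists when $m$ is proportional to $n$. This is why we exclude critical points near $\pm x$ by Lemma~\ref{lem:local} and not by convexity.
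\end{rem}

\appendix

\section{The auxiliary estimate for Section~\ref{sec:main}}\label{app:A}

We use three standard facts.
\begin{itemize}
\item The operator norm of an $m\times n$ standard Gaussian matrix exceeds $\sqrt m+\sqrt n+\tau$ with probability at most $2e^{-\tau^2/2}$ \cite[Corollary 5.35]{Ver}. Hence, for fixed $\epsilon>0$, with high probability
\begin{equation}\label{eq:cov}
\av{|M^\T a|^2}\le(1+\epsilon)\|M\|_F^2\qquad\text{for all }M\in\R^{n\times d}.
\end{equation}
\item By comparing volumes, every subset of a ball of radius $\rho$ in $\R^l$ contains an $\epsilon$-net of itself with at most $(1+2\rho/\epsilon)^l$ points.
\item (Hoeffding's inequality.) The average of $m$ independent random variables with values in $[0,k]$ falls below its mean by more than $\gamma$ with probability at most $e^{-2\gamma^2m/k^2}$.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
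\emph{Step 1: one bounded Lipschitz minorant.} Let $N_k$ be the set of $\theta\in D$ with $\operatorname{dist}(\theta,\theta_0)<1/k$. For $k$ so large that (i) holds on $N_k$, define
\[
\varphi_k(p)=\min\Bigl\{k,\ \inf_{\theta\in N_k,\ q\in\R^d}\bigl(g_\theta(q)+L|q|^2+k^2|p-q|\bigr)\Bigr\}.
\]
This function is $k^2$-Lipschitz and takes values in $[0,k]$. Choosing $q=p$ shows that
\begin{equation}\label{eq:minorant}
g_\theta(p)\ge\varphi_k(p)-L|p|^2\qquad\text{for all }\theta\in N_k.
\end{equation}
Any $q$ with $|q-p|\ge1/k$ gives a value of at least $k$ in the infimum. Therefore $\liminf_k\varphi_k(p)\ge g_*(p)+L|p|^2$. By Fatou's lemma and (ii), we can fix $k$ and $\gamma>0$ with $\E\varphi_k(G)\ge Ld+3\gamma$.

\emph{Step 2: a net.} Fix $\epsilon\in(0,1)$ with $(2k^2+Ld)\epsilon\le\gamma$. Take an $\epsilon$-net of the set of $d$-frames, in the Frobenius norm, consisting of at most $(1+2\sqrt d/\epsilon)^{nd}$ frames. For each frame $W$, the vectors $W^\T a_j$ are independent copies of $G$. By Hoeffding's inequality and a union bound, with high probability
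\[
\av{\varphi_k(W^\T a)}\ge Ld+2\gamma\qquad\text{for every $W$ in the net.}
\]
Assume this and \eqref{eq:cov}. Given a $d$-frame $V$, pick $W$ in the net with $\|V-W\|_F\le\epsilon$. For all $\theta\in N_k$, \eqref{eq:minorant} and the Cauchy--Schwarz inequality give
\begin{align*}
\av{g_\theta(V^\T a)}&\ge\av{\varphi_k(W^\T a)}-k^2\av{|(V-W)^\T a|}-L\av{|V^\T a|^2}\\
&\ge Ld+2\gamma-2k^2\epsilon-(1+\epsilon)Ld\ \ge\ \gamma.\qedhere
\end{align*}
\end{proof}

\section{The radius of convexity for model I}\label{app:B}

The point and the direction used below are those chosen by Liu, Wang and Wu \cite[Theorem 2.3]{LWW} for the intensity loss.

\begin{prop}\label{prop:radius}
Let $\kappa=0$ and $|x|=1$. Fix $\beta>0$ and $K\ge1$, and let $n\le m\le Kn$. With probability tending to $1$ as $n\to\infty$, there is a point $u$ with $|u-x|\le\sqrt{8(\log m)/n}$ at which $\nabla^2f(u)$ has a negative eigenvalue.
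\end{prop}

\begin{proof}
Let $j$ maximize $|a_j\cdot x|$. By standard Gaussian tail bounds and the norm bound above, with probability tending to $1$ we have
\[
\sqrt{\log m}\le|a_j\cdot x|\le2\sqrt{\log m},\qquad\min_i|a_i|^2\ge n/2,\qquad\sup_{|\xi|=1}\av{(a\cdot\xi)^2}\le9.
\]
Put $\xi=a_j/|a_j|$ and $u=x-(x\cdot\xi)\xi$. Then $|u-x|\le\sqrt{8(\log m)/n}$, and $0<|u|\le1$ for large $n$. Since $u\cdot\xi=0$, each summand in \eqref{eq:hess} equals $b^2-r(1-z^2/A)b^2-\mu\le b^2$. In the $j$th summand we have $z=0$, $b^2=|a_j|^2$ and $r\ge|a_j\cdot x|/\sqrt\beta$. Hence
\[
\tfrac12\xi^\T\nabla^2f(u)\xi\le9-\frac{r_j|a_j|^2}m\le9-\frac{\sqrt{\log m}}{2K\sqrt\beta},
\]
which is negative for large $n$.
\end{proof}

\end{document}
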